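# The Delay Gap of the Consensus-Based Sequential Test on Rings: The Sharp Exponent for Nonnegative Weights and Gaussian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang showed that a sequential test driven by a consensus algorithm stays within a constant delay of the centralized optimum as the error rates vanish. They proposed to reduce this constant by minimizing the second singular value of the weight matrix. We ask how small the choice of weights can make it on their ring networks, where each of $K$ sensors is linked to $m$ sensors on either side. We treat a Gaussian mean shift with identical sensors and equal error levels, and keep $m$ and the number of message-passings per sample fixed. Symmetric or rotation-invariant weights always leave a gap $\Omega(K^2)$ at some sensor. We construct nonnegative weights whose gap is $O(K^{2m/(2m-1)})$ at every sensor. We then prove that every choice of nonnegative weights leaves a gap $\Omega(K^{2m/(2m-1)}/\log^7K)$ at some sensor. For $m=2$, the case simulated by Li and Wang, the optimal exponent over nonnegative weights is therefore $4/3$. For arbitrary signed weights we prove the weaker lower bound $\Omega(K\log K)$.

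## I. Introduction

In a network without a fusion center, each sensor runs its own sequential test on what it observes and what its neighbours tell it. Li and Wang [1] analyzed two such tests. The first relays every raw sample through the network. The second, the consensus-algorithm-based distributed sequential probability ratio test (CA-DSPRT), keeps one number per sensor and averages these numbers with a weight matrix $W$. Under their conditions both tests are order-2 asymptotically optimal: the expected delay exceeds the centralized optimum by a gap that stays bounded as the error rates tend to zero.

This gap depends on the network, and for the CA-DSPRT it also depends on $W$. With $q$ message-passings per sample, the bound of [1] is proportional to $\sigma_2^q/(1-\sigma_2^q)$, where $\sigma_2$ is the second singular value of $W$. The experiments in [1] accordingly use equal weights tuned to minimize $\sigma_2$, on the ring networks $\mathcal G(K,m)$. On these networks sample dissemination loses about $K/(4m)$ slots, the mean number of relays. We study how close the CA-DSPRT can come to this when nothing but $W$ is changed.

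### A. Overview

The Gaussian consensus test was also analyzed by Sahu and Kar [2] and by Liu and Mei [3]. For fixed sample sizes, Huang and Wang [4] bounded the higher-order loss caused by decentralization, and Carpentiero et al. [5] showed that graph distances impose a loss on every strategy. To our knowledge, the best order of the gap over the weights was not known.

We will see that the gap is governed by the quadratic transient cost of $W$, a standard quantity in the consensus literature. Xiao, Boyd and Kim [6] minimized its network average over symmetric weights. On a ring the cost is at least of order $K$ for spatially invariant weights (Bamieh et al. [7]) and for reversible weights (Lovisari, Garin and Zampieri [8]). Lin, Fardad and Jovanović [9] obtained better scaling from nonsymmetric gains in vehicle strings, but their dynamics have a leader and do not preserve the average.

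The nonreversible chains of Diaconis, Holmes and Neal [10] and of Chen, Lovász and Pak [11] reduce the mixing time from order $K^2$ to order $K$. Gerencsér [12] showed that no such reduction is possible on the simple cycle. Fast mixing does not settle our question. In the chain of [10], even when it is made lazy, a walker that has not yet reversed direction is concentrated on $O(\sqrt t)$ sites at time $t$. Its transient cost is therefore at least of order $\sqrt K$. We show that the optimal worst-sensor cost for nonnegative weights is $K^{1/(2m-1)}$, up to logarithms.

### B. Contributions

The following statements concern $\mathcal G(K,m)$ with identical Gaussian sensors, equal error levels, fixed $m$ and $q$, and weights that satisfy Condition 1 of [1].

- We construct nonnegative weights with gap $O(K^{2m/(2m-1)})$ at every sensor. The weights of [1] have gap $\Omega(K^2)$. The construction arranges the sensors into $m$ one-way lanes of different speeds, as a multiscale form of Taylor dispersion [13].
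- We prove that no nonnegative weights improve on this by more than a factor $O(\log^7K)$. The proof assumes no symmetry, no reversibility and no lower bound on the nonzero weights.
- We note that even signed weights lose $\Omega(K\log K)$, so no choice of $W$ matches sample dissemination.

Section II formulates the problem and relates the gap to the transient cost. Section III gives the construction, Section IV proves the lower bound, and Section V concludes.

## II. Problem Statement and Background

The sensors of $\mathcal G(K,m)$ are $0,\dots,K-1$. Two sensors are adjacent when their cyclic distance is at most $m$. All samples are independent, with law $\mathcal N(0,1)$ under $\mathcal H_0$ and $\mathcal N(\mu,1)$ under $\mathcal H_1$, where $\mu\ne0$. Let $\boldsymbol s_t$ be the vector of log-likelihood ratios at time $t$, and put

$$S_t=\sum_{j\le t}\mathbf 1^T\boldsymbol s_j,\qquad \mathcal D=K\mu^2/2,\qquad J=\mathbf 1\mathbf 1^T/K .$$

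A weight matrix $W=(w_{k\ell})$ is real, and its off-diagonal entries vanish outside the edges of the graph. We impose the condition of [1].

**Condition 1.** $W\mathbf 1=\mathbf 1$, $\mathbf 1^TW=\mathbf 1^T$ and $0<\sigma_2(W)<1$.

It implies $\|W-J\|_2=\sigma_2$ and $W^t-J=(W-J)^t$ for $t\ge1$. The CA-DSPRT computes

$$\boldsymbol\eta_t=W^q(\boldsymbol\eta_{t-1}+\boldsymbol s_t),\qquad \boldsymbol\eta_0=\mathbf 0 .$$

Sensor $k$ stops at the first time $\mathsf T$ with $|\eta^{(k)}_t|\ge B$. It decides $D=1$ if the statistic is positive and $D=0$ otherwise. By symmetry, the two error probabilities are equal, and so are the two expected stopping times.

**Definition 1.** Let $\mathsf L_k(\alpha)$ be the infimum of $\mathbb E_1\mathsf T$ at sensor $k$ over thresholds $B>0$ with error probability at most $\alpha$. Let $\mathsf L_c(\alpha)$ be the corresponding infimum over all centralized tests with both errors at most $\alpha$. The *gap* and the *transient cost* at sensor $k$ are

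$$\Delta_k(W)=\limsup_{\alpha\to0}\,[\mathsf L_k(\alpha)-\mathsf L_c(\alpha)],\qquad \mathcal E_k(W)=\sum_{t\ge1}\|\boldsymbol e_k^T(W^t-J)\|_2^2 .$$

Throughout, $m,q\ge1$ and $\mu$ are fixed and $K$ is large. Positive constants $c,C$ depend only on $m,q,\mu$ and may change from line to line. Our lower bounds also hold with $\liminf$ in place of $\limsup$.

The first lemma is a computation for a random walk with an independent perturbation, in the spirit of [16].

**Lemma 1.** *Let $W$ satisfy Condition 1, let $\mathcal D\ge1$, and put $\Gamma=K\sum_{j\ge1}\|\boldsymbol e_k^T(W^{qj}-J)\|_2^2$. Then, with an absolute constant $C$,*

$$|\Delta_k(W)-\Gamma|\le C\big(1+\sqrt{\Gamma\log(2+\Gamma)}\big).$$

*Proof.* Put $b=KB$ and write $K\eta_t^{(k)}=S_t+\xi_t$, where

$$\xi_t=K\sum_{j=1}^t\boldsymbol e_k^T(W^{qj}-J)\boldsymbol s_{t-j+1}.$$

The coefficient vectors are orthogonal to $\mathbf 1$. Hence $\xi$ is a centered Gaussian process independent of $S$, and $\operatorname{Var}\xi_t$ increases to $v=2\mathcal D\Gamma$.

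Let $\tau_x$ be the first passage time of $S$ over $x\ge0$. Lorden's inequality [17] gives $\mathbb E_1(S_{\tau_x}-x)\le\mathbb E_1S_1^2/\mathcal D\le3\mathcal D$. Together with Wald's identity and Wald's lower bound [18], this gives $\mathsf L_c(\alpha)=|\log\alpha|/\mathcal D+O(1)$. Since $\mathbb P_1(S_t<0)\le e^{-t\mathcal D/4}$, it also gives

$$\sum_{t\ge0}\mathbb P_1(S_t<x)\le x/\mathcal D+C\qquad(x\ge0). \tag{1}$$

By the strong Markov property, the same bound holds for the expected number of visits to any interval of length $x$. Therefore, for every real $x$,

$$\sum_t\mathbb P_0(S_t\ge x)=\sum_t\mathbb E_1[e^{-S_t};S_t\ge x]\le Ce^{-x}.$$

*Upper bound.* Let $Z$ be an independent standard normal variable. Then

$$\mathbb P_0\big(S_t+\xi_t\ge b\text{ for some }t\big)\le\sum_t\mathbb P_0(S_t+\sqrt v\,Z\ge b)\le Ce^{-b+v/2}. \tag{2}$$

So $b=|\log\alpha|+v/2+C$ meets the error constraint. By (1),

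$$\mathbb E_1\mathsf T\le\sum_{t\ge0}\mathbb P_1(S_t<b+\sqrt v\,|Z|)\le(b+\sqrt v)/\mathcal D+C .$$

This proves the upper bound.

*Lower bound.* The gap is nonnegative, so assume $\Gamma\ge1$. Admissible thresholds tend to infinity as $\alpha\to0$. Let $\tau=\tau_{b-v}$. The test decides $1$ if $\tau<\infty$, $\xi_\tau\ge v$, and the lower threshold is not reached by time $\tau$. Under $\mathbb P_1$ the last requirement fails with probability $o(1)$, by (2) and symmetry. A change of measure, independence and Jensen's inequality now give

$$\alpha\ge e^{-b+v}\big(e^{-3\mathcal D}\,\mathbb P(Z\ge\sqrt v)-o(1)\big).$$

For small $\alpha$ it follows that

$$b\ge|\log\alpha|+v/2-3\mathcal D-\log v-C. \tag{3}$$

Put $Y_t=\max(|\xi_{t-1}|,|\xi_t|)$. The event $\{\mathsf T=t,\,D=1,\,Y_t<y\}$ forces $S_t\ge b-y$ and $S_{t-1}<b+y$. By (1), applied after the first passage over $b-y$, the expected number of such $t$ is at most $2y/\mathcal D+C$. By independence, for integers $i\ge0$,

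$$\mathbb P_1\big(D=1,\ i\le Y_{\mathsf T}/\sqrt v<i+1\big)\le C(i+1)\sqrt\Gamma\,e^{-i^2/2}.$$

Using this for $i^2\ge2\log(2+\Gamma)$ gives $\mathbb E_1[Y_{\mathsf T};D=1]\le C\sqrt{v\log(2+\Gamma)}$. Moreover, $\mathbb E_1[S_{\mathsf T};D=0]\ge-\mathbb E_1e^{-S_{\mathsf T}}\ge-1$, and $b\,\mathbb P_1(D=0)\to0$ by (2). Wald's identity yields

$$\mathcal D\,\mathbb E_1\mathsf T\ge b-C\sqrt{v\log(2+\Gamma)}-C .$$

Combining this with (3) completes the proof. ∎

The terms of $\mathcal E_k$ are nonincreasing and at most $1$. Hence

$$K(\mathcal E_k-q)/q\le\Gamma\le K\mathcal E_k/q. \tag{4}$$

**Proposition 1.** *Let $W$ satisfy Condition 1 on $\mathcal G(K,m)$, with entries of any sign.*

1. *For every $k$, $\mathcal E_k\ge c\log K$. Consequently $\Delta_k\ge cK\log K$ and, uniformly in $W$ and $k$ as $K\to\infty$,*
$$\Delta_k=(1+o(1))\,K\mathcal E_k/q. \tag{5}$$
2. *$\sigma_2(W)\ge1-C/K^2$.*
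3. *If $W$ is normal, in particular if it is symmetric or rotation-invariant, then $\max_k\Delta_k\ge cK^2$.*

*Proof.* A row of $W^t$ sums to $1$ and has at most $2mt+1$ nonzero entries. The $t$th term of $\mathcal E_k$ is therefore at least $1/(2mt+1)-1/K$. Summing over $t\le K$, and using (4) and Lemma 1, gives part 1.

The vector $x_k=e^{2\pi\mathrm ik/K}$ is orthogonal to $\mathbf 1$. Since $|w_{k\ell}|\le1$,

$$|(Wx)_k|\ge\sum_\ell w_{k\ell}\cos\frac{2\pi(\ell-k)}K\ge1-C/K^2 ,$$

which gives part 2. For normal $W$ we have $\sum_k\mathcal E_k\ge\sum_{t\ge1}\sigma_2^{2t}\ge cK^2$, and (5) gives part 3. ∎

From now on $W$ is nonnegative, hence doubly stochastic. We lift it to a Markov chain on $\mathbb Z$. Its transition probability $w(x,y)$ is $w_{x\bmod K,\,y\bmod K}$ if $|x-y|\le m$, and zero otherwise. We call this chain *the walk* and write $p_t(x,y)$ for its $t$-step probabilities.

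## III. Reducing the Gap via Multiscale One-Way Weights

**Theorem 1.** *For all large $K$, there is a nonnegative weight matrix on $\mathcal G(K,m)$ that satisfies Condition 1 and has*

$$\mathcal E_k\le CK^{1/(2m-1)}\qquad\text{and}\qquad\Delta_k\le CK^{2m/(2m-1)}$$

*at every sensor $k$.*

The cost is small when the walk spreads over many sites quickly. We let the walk drift around the ring and offer it slow detours of many lengths. Each of $m-1$ side lanes supplies the detours for one range of lengths.

### A. Construction of the Weights

Let $N=\lfloor K/m\rfloor$. For $0\le u<N$ and $1\le i\le m$, site $um+i-1$ lies in *column* $u$ and *lane* $i$. The remaining sites $mN,\dots,K-1$ belong to lane $m$.

Choose the power of two $N_0$ with $2N_0\le N<4N_0$. Divide the columns into $N_0$ consecutive *units* of two to four columns each. Let $M$ be the least power of two with $M\ge m+2$. For $0\le i<m$, let $L_i$ be the largest power of two not exceeding $K^{2i/(2m-1)}$. For large $K$, $L_i\ge2ML_{i-1}$ and $ML_{m-1}$ divides $N_0$.

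Each lane $i<m$ is organized as follows.

- It is divided into *groups* of $L_i$ units. The groups are collected, $M$ at a time, into *periods*, and are numbered $0,\dots,M-1$ within each period.
- Each group is divided into *blocks* of $L_i/2,\ L_i/4,\ \dots,\ ML_{i-1},\ ML_{i-1}$ units.
- If $i<h\le m$, the blocks of group $h$ have lane $h$ as their *host*. All other blocks have host $m$.

Blocks of lanes above $i$ begin and end only at period boundaries of lane $i$. In particular, the blocks are nested.

We now define a circulation. Put $f_i=\frac12(4m)^{i-m}$, and send flow $f_m=\frac12$ around lane $m$ in increasing order. Then treat the lanes $i=m-1,\dots,1$ in turn. For each block of lane $i$, divert flow $f_i$ from its host. The diverted flow moves from the host to lane $i$ within the block's first column, follows the block, and returns to the host within its last column.

Since $\sum_{i<h}f_i\le f_h/3$, every edge along lane $h$ that is used carries between $2f_h/3$ and $f_h$. So does every site of lane $h$.

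For $x\ne y$, let $w_{xy}$ be the flow from $x$ to $y$, and choose $w_{xx}\ge\frac12$ so that the rows sum to one. All edges have length at most $m$. Flow conservation makes $W$ doubly stochastic. It is irreducible with a positive diagonal and differs from $J$, so Condition 1 holds.

The lifted walk never returns to a site that it has left. Given its route, its holding times are independent and geometric, with parameters in $[2f_1/3,1/2]$. In particular, the time spent in any set of $n$ sites has fourth moment at most $Cn^4$.

We will use the following fact.

(∗) Suppose a finite set of sites is entered through a single edge, of weight $f$. Then a walk that enters it spends expected time $1/f$ at each of its sites.

Indeed, let $W'$ be the restriction of the kernel to the set and let $x$ be the entry site. The column sums give $\mathbf 1^T(I-W')=f\boldsymbol e_x^T$.

### B. Analysis of the Transient Cost

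Theorem 1 rests on two lemmas. Consider a block of lane $i$ in group $h$ of its period, where $i<h\le m$. Its *cell* consists of the sites of lane $h$ in the block's columns, together with all blocks of lanes $\le i$ attached to those sites, directly or through one another. These columns contain no end of a block of a lane above $i$. Hence the cell has one entry edge and one exit edge, both in lane $h$.

**Lemma 2.** *Let $\Theta$ be the time needed to cross a cell with $\ell$ columns. There is $c_0>0$ such that $|\mathbb Ee^{\mathrm i\omega\Theta}|\le e^{-c\omega^2\ell^2}$ whenever $|\omega|\ell\le c_0$.*

*Proof.* The entry weight $f$ is at least $2f_h/3>2mf_i$. By (∗), $\mathbb E\Theta\le m\ell/f\le\ell/(2f_i)$, and the walk enters the defining block with probability $f_i/f\ge f_i$.

If it does enter, it visits a site of some lane $\le i$ in each of the $\ell$ columns. Its conditional expected time is then at least $\ell/f_i$. Hence $\operatorname{Var}\Theta\ge c\ell^2$, while $\mathbb E\Theta^4\le C\ell^4$. For an independent copy $\Theta'$,

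$$|\mathbb Ee^{\mathrm i\omega\Theta}|^2=\mathbb E\cos\omega(\Theta-\Theta')\le1-c\omega^2\ell^2+C\omega^4\ell^4 .\qquad∎$$

For $|\omega|\le\pi$, define

$$G_\omega(x,y)=\sum_{t\ge0}p_t(x,y)e^{\mathrm i\omega t},\qquad\gamma(\omega)=\max_{0\le i<m}\min\{\omega^2L_i,\,1/L_i\}.$$

Let $\Psi(\omega)$ be the characteristic function of the *lap time*, which is the time needed to cross $\{K,\dots,2K-1\}$. This set also has one entry edge and one exit edge, each of weight $\frac12$.

**Lemma 3.** *We have $G_\omega(x,y)=0$ for $y\le x-m$. In general,*

$$|G_\omega(x,y)|\le Ce^{-c\gamma(\omega)(y-x)},\qquad|\Psi(\omega)|\le e^{-c\gamma(\omega)K}.$$

*Proof.* The first claim holds because the walk never moves to an earlier column. If $T_y$ is the hitting time of $y$, then

$$G_\omega(x,y)=\frac{\mathbb E_x[e^{\mathrm i\omega T_y};T_y<\infty]}{1-w(y,y)e^{\mathrm i\omega}},$$

and the denominator is bounded away from zero. We prove the two bounds with $\gamma$ replaced by its $i$th term, by induction on $i$.

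For $i=0$, condition on the route. It contains at least $(y-x)/m$ holding times. Each has a characteristic function of modulus at most $e^{-c\omega^2}$. The same argument applies to a lap.

Let $i\ge1$. If $4ML_{i-1}|\omega|>c_0$, the $(i-1)$th term of $\gamma$ is at least a constant times the $i$th, and we are done. Otherwise, let $u$ be the largest block length of lane $i$, in units, with $4u|\omega|\le c_0$. Then $u|\omega|\ge c\min\{|\omega|L_i,1\}$.

Consider each period of lane $i$ lying strictly between $x$ and $y$. For every $h\in\{i+1,\dots,m\}$, select one cell of length $u$ in group $h$. The walk passes from group $0$ to group $1$ in some lane $h>i$. Until the last group, it leaves lane $h$ only for detours that return to lane $h$. It therefore crosses exactly one selected cell of the period.

Condition on the trajectory with its sojourns in the selected cells cut out. Each cell has a single entry and a single exit, so the sojourn times are independent and keep their original laws. By Lemma 2, each period contributes a factor of at most $\exp(-c\min\{\omega^2L_i^2,1\})$. There are at least $c(y-x)/L_i-C$ such periods, and a lap contains at least $cK/L_i$ whole periods. ∎

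*Proof of Theorem 1.* Fix $x\in\{0,\dots,K-1\}$. For $y$ in the same range, summing over laps shows that the transform of the chain on the ring is

$$\bar G_\omega(y)=G_\omega(x,y)+\frac{G_\omega(x,y+K)}{1-\Psi(\omega)}\qquad(\omega\ne0).$$

By Parseval's identity,

$$\mathcal E_x\le\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{y=0}^{K-1}\Big|\bar G_\omega(y)-\frac1{K(1-e^{\mathrm i\omega})}\Big|^2d\omega. \tag{6}$$

Put $L=L_{m-1}$. By (∗), the lap time has mean $2K$ and $G_0(x,y+K)=2$. Only lane $m$ crosses the boundaries at multiples of $L$ units. The lap time is thus a sum of $O(K/L)$ independent pieces, each with second moment $O(L^2)$. Its variance is at most $CKL$.

We split (6) into three ranges, using a small constant $c_1$ and $\omega_0=(KL)^{-1/2}$.

*Range 1: $|\omega|\le c_1/K$.* Here $G_\omega(x,y+K)=2+O(K|\omega|)$ and

$$1-\Psi=2K(1-e^{\mathrm i\omega})\big(1+O(K|\omega|)\big).$$

Each difference in (6) is $O(1)$, so this range contributes $O(1)$. Outside it, the subtracted term alone contributes $O(1)$, and it suffices to bound $\sum_y|\bar G_\omega(y)|^2$.

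*Range 2: $c_1/K\le|\omega|\le\omega_0$.* Lemma 3 gives $1-|\Psi|\ge c\omega^2KL$. The variance bound gives $|\Psi-e^{2\mathrm iK\omega}|\le C\omega^2KL$. Together they imply

$$|1-\Psi|\ge c\big(|\sin K\omega|+\omega^2KL\big).$$

Also $|\bar G_\omega(y)|\le C/|1-\Psi|$. With $u=K\omega$, the contribution is at most

$$C\int_{c_1}^\infty\frac{du}{(|\sin u|+u^2L/K)^2}\le C+C\sum_{j\ge1}\frac K{j^2L}\le\frac{CK}L .$$

*Range 3: $\omega_0\le|\omega|\le\pi$.* Here $\gamma\ge1/K$. Lemma 3 gives $|1-\Psi|\ge c$ and $\sum_y|\bar G_\omega(y)|^2\le C/\gamma$. Furthermore,

$$\int_{\omega_0}^\pi\frac{d\omega}{\gamma(\omega)}\le\int_{\omega_0}^{1/L}\frac{d\omega}{\omega^2L}+\sum_{i=0}^{m-2}\int_{1/L_{i+1}}^{1/L_i}\min\Big\{L_{i+1},\frac1{\omega^2L_i}\Big\}d\omega+\pi\le\sqrt{\frac KL}+2\sum_{i=0}^{m-2}\sqrt{\frac{L_{i+1}}{L_i}}+\pi .$$

Both $K/L$ and $\sqrt{L_{i+1}/L_i}$ are $O(K^{1/(2m-1)})$. This proves the bound on $\mathcal E_x$, and (5) gives the bound on the gap. ∎

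**Remark 1.** By Proposition 1, our matrix still has $\sigma_2/(1-\sigma_2)\ge cK^2$, so the design criterion of [1] does not detect the improvement. Since the constant in Lemma 1 is absolute, (4) also allows a comparison with growing $q$. On $\mathcal G(K,2)$, symmetric weights need $\Omega(K^{2/3})$ message-passings per sample to reach the worst-sensor gap that our weights reach with one.

## IV. A Lower Bound for All Nonnegative Weights

**Theorem 2.** *For all large $K$, every nonnegative weight matrix on $\mathcal G(K,m)$ that satisfies Condition 1 has*

$$\max_k\mathcal E_k\ge\frac{cK^{1/(2m-1)}}{\log^7K}\qquad\text{and}\qquad\max_k\Delta_k\ge\frac{cK^{2m/(2m-1)}}{\log^7K}.$$

An arbitrary matrix has no designated lanes, and the following notion replaces them. Call a finite set $U\subset\mathbb Z$ *$j$-thin* if any $m$ consecutive integers contain at most $j$ of its points. Let $n_j$ be the least $n\ge1$ such that

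$$\mathbb P_x(X_0,\dots,X_n\in U)\le\tfrac12\quad\text{for every $j$-thin $U$ and every }x\in U,$$

where $X$ is the walk. Put $n_j=\infty$ if there is no such $n$. Only the empty set is $0$-thin and every finite set is $m$-thin, so $n_0=1$ and $n_m=\infty$.

We will show that a walk confined to a $j$-thin set can stay concentrated on about $\sqrt{n_{j-1}t}$ sites at time $t$. A small transient cost then forces $n_j/n_{j-1}$ to be small, and only $m$ values of $j$ are available.

### A. Fluctuations of the Walk in a Thin Set

In this subsection we fix $1\le j\le m$, a $j$-thin set $U$, and integers $n\ge n_{j-1}$ and $T\ge3$. Let $P(x,y)=(1-1/T)w(x,y)$ for $x,y\in U$. This chain is killed at $x$ with probability $\kappa(x)=1-\sum_yP(x,y)$.

We also fix a nonzero $\nu:U\to[0,1]$ and a number $V$ such that

$$\nu P\le\nu,\qquad\nu(U)\le V,\qquad\lambda:=\sum_x\nu(x)\kappa(x)\le V/T. \tag{7}$$

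Write $\mathbb M$ for the unnormalized path measure of the killed chain started from $\nu$, and for integrals against it. Functions on $U$ are set to zero after killing.

We measure position by mass, through $r(x)=\sum_{z<x}\nu(z)$. For $A\subseteq U$, the net flux past $z$ carried by transitions within $A$ is

$$F_A(z)=\sum_{x,y\in A}\nu(x)P(x,y)\big(\mathbb 1_{\{y>z\}}-\mathbb 1_{\{x>z\}}\big).$$

Jumps have length at most $m$, so $|F_A|\le m$. Put

$$\Phi=F_U,\qquad g(x)=\sum_yP(x,y)\big(r(y)-r(x)\big)-\Phi(x).$$

Then $|g|\le2m$. Since $r(y)-r(x)=\sum_z\nu(z)(\mathbb 1_{\{y>z\}}-\mathbb 1_{\{x>z\}})$, we also have $\sum_x\nu(x)g(x)=0$.

Finally, let $Q_A$ be the $\mathbb M$-mass of paths that start in $A$ and leave $A$ within $n$ steps. Killing counts as leaving. The next lemma is the only place where thinness is used.

**Lemma 4.** *For $A\subseteq U$ and $\bar A=U\setminus A$,*

$$\Big|\sum_{x\in A}\nu(x)g(x)\Big|\le7m\,(Q_A+Q_{\bar A}).$$

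*Proof.* Transitions between $A$ and $\bar A$ have total mass at most $Q_A+Q_{\bar A}$. Separating them from the others gives

$$\Big|\sum_{x\in A}\nu(x)g(x)-\sum_{z\in\bar A}\nu(z)F_A(z)+\sum_{z\in A}\nu(z)F_{\bar A}(z)\Big|\le2m(Q_A+Q_{\bar A}).$$

By symmetry, it remains to prove

$$\sum_{z\in\bar A}\nu(z)|F_A(z)|\le3mQ_A+2mQ_{\bar A}. \tag{8}$$

Split $A$ into *clusters* by cutting between consecutive points more than $m$ apart. No transition joins two clusters, so $Q_A$ is the sum of $Q_{A'}$ over the clusters $A'$. The intervals spanned by the clusters are disjoint. The function $F_A$ vanishes outside them and equals $F_{A'}$ on the interval $I$ spanned by $A'$.

Any $m$ consecutive integers that meet $I$ contain a point of $A'$. Hence $\bar A\cap I$ is $(j-1)$-thin. Call a point of this set *far* if it is at distance at least $mn$ from both ends of $I$, and *near* otherwise.

A walk from a far point cannot leave $I$ in $n$ steps. Since $n\ge n_{j-1}$, it leaves $\bar A$ within $n$ steps with probability at least $\frac12$. The far points of all clusters thus have total mass at most $2Q_{\bar A}$. They contribute at most $2mQ_{\bar A}$ to (8).

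To treat the near points, we make the chain stationary. Send killed mass to a new state $\partial$, and from $\partial$ move to $y$ with probability $(\nu-\nu P)(y)/\lambda$. The measure $\nu+\lambda\delta_\partial$ is invariant. Let $\mathbb M'$ be the stationary path measure, and let $\Omega=\{X_0,\dots,X_n\in A'\}$. For $0\le s\le n$,

$$\mathbb M'(X_s\in A',\,\Omega^c)=\nu(A')-\mathbb M'(\Omega)=Q_{A'}. \tag{9}$$

Let $h_z$ be the indicator of $A'\cap(z,\infty)$. By stationarity,

$$nF_{A'}(z)=\mathbb M'\Big[\sum_{s<n}\mathbb 1_{\{X_s,X_{s+1}\in A'\}}\big(h_z(X_{s+1})-h_z(X_s)\big)\Big].$$

On $\Omega$ the sum telescopes to $h_z(X_n)-h_z(X_0)$. This difference has integral zero over all paths. By (9), its integral over $\Omega$ is therefore at most $Q_{A'}$ in absolute value.

On $\Omega^c$, each transition contributes to at most $m$ values of $z$. By (9), the absolute contributions of $\Omega^c$, summed over $z$, are at most $mnQ_{A'}$.

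The cluster has at most $2mn$ near points. Hence $n\sum_{z\text{ near}}|F_{A'}(z)|\le3mnQ_{A'}$. Summing over the clusters and using $\nu\le1$ proves (8). ∎

We now compare the walk with deterministic transport at velocity $\Phi$. Put

$$\zeta_u=\mathbb 1_{\{X_{u+1}\in U\}}\big(r(X_{u+1})-r(X_u)\big)-\Phi(X_u),\qquad N_s=\sum_{u<s}\zeta_u .$$

On a path that is alive at time $s$,

$$r(X_s)=r(X_0)+\sum_{u<s}\Phi(X_u)+N_s. \tag{10}$$

The next proof uses the resolvent decomposition of Kipnis and Varadhan [14], with Lemma 4 in place of reversibility.

**Lemma 5.** *For $1\le t\le T$, we have $\mathbb M[\max_{s\le t}N_s^2]\le CntV\log^2T$.*

*Proof.* Fix $1\le s\le T$, and let $\chi$ solve $(1+1/s)\chi-P\chi=g$. Then $|\chi|\le2ms$. The function $\tilde g=\chi-P\chi=g-\chi/s$ satisfies $|\tilde g|\le4m$. The process

$$Y_u=\chi(X_u)-\chi(X_0)+\sum_{i<u}\tilde g(X_i)$$

is a martingale. Put $\Sigma=\sum_x\nu(x)[P(\chi^2)-(P\chi)^2](x)$. Since $\nu P\le\nu$, we have $\mathbb M[Y_u^2]\le u\Sigma$ and

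$$\Sigma\le\sum\nu\chi^2-\sum\nu(\chi-\tilde g)^2\le2\sum\nu\chi\tilde g .$$

Thus

$$\Sigma+\frac2s\sum\nu\chi^2\le2\sum\nu\chi g. \tag{11}$$

Apply Lemma 4 to $A=\{\chi>a\}$ and integrate over $\min\chi\le a<\max\chi$. Because $\sum\nu g=0$, this bounds $|\sum\nu\chi g|$. Paths killed within $n$ steps have mass at most $n\lambda$. Any other path is counted in $Q_A+Q_{\bar A}$ only when $a$ lies between the extreme values of $\chi$ along it. Those extremes differ by at most $4mn+2\max_{u\le n}|Y_u|$.

Doob's inequality and the Cauchy–Schwarz inequality therefore give

$$\Big|\sum\nu\chi g\Big|\le7m\big(4msn\lambda+4mnV+4\sqrt{nV\Sigma}\big).$$

By (7), $s\lambda\le V$. Substituting into (11) yields $\Sigma\le CnV$ and $\sum\nu\chi^2\le CnsV$. Now write

$$N_s=\sum_{u<s}\big(\zeta_u-g(X_u)\big)+Y_s-\chi(X_s)+\chi(X_0)+\frac1s\sum_{u<s}\chi(X_u).$$

The first sum is a martingale with bounded increments. Each of the five terms thus has squared $L^2(\mathbb M)$ norm at most $CnsV$. Since $\nu P^u\le\nu$, it follows that

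$$\mathbb M[(N_{u+s}-N_u)^2]\le CnsV\qquad\text{for all }u\ge0 .$$

Every $N_s$ with $s\le t$ is a sum of increments over aligned dyadic intervals, at most one of each length. For each length, the squared increments have total integral at most $CntV$. There are at most $1+\log_2t$ lengths, and the Cauchy–Schwarz inequality finishes the proof. ∎

### B. From Confinement to the Transient Cost

Put $\pi_t=\sup_x\sum_yp_t(x,y)^2$.

**Lemma 6.** *There is $c_2>0$ with the following property. Let $1\le j\le m$, and let the integers $n,T,t$ satisfy $n\ge n_{j-1}$, $3\le T<n_j$ and $1\le t\le c_2T/\log^2T$. Then*

$$\pi_t\ge\frac c{(\log T)^{7/2}\sqrt{nt}}.$$

*Proof.* Write $\Lambda=\log T$.

*Step 1: choice of $\nu$.* Since $T<n_j$, there are a $j$-thin set $U$ and a point $x_0\in U$ from which the walk stays in $U$ for $T$ steps with probability greater than $\frac12$. We may intersect $U$ with $[x_0-mT,x_0+mT]$.

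Define $P$ as above, and let $\rho=\sum_{s\ge0}P^s(x_0,\cdot)$. Then

$$\rho P\le\rho,\qquad\sum\rho\kappa=1,\qquad T/4\le\rho(U)\le T .$$

List the values of $\rho$ as $\rho_1\ge\rho_2\ge\cdots$, and let $a=\rho_i$ for an index that maximizes $i\rho_i$. The set $H=\{\rho\ge a\}$ satisfies $a|H|\ge\rho(U)/(1+\log|U|)$.

Put $\nu=\min\{\rho/a,1\}$ and $V=T/a$. The column sums of $P$ are at most one, so $\nu P\le\nu$, and (7) holds. Moreover, $\nu=1$ on $H$ and $|H|\ge cV/\Lambda$.

*Step 2: regularity of $\Phi$.* We use a discrete form of the stability argument of Crippa and De Lellis [15]. From its definition,

$$\Phi(z)=\sum_{x>z}d(x),\qquad d=\nu\kappa-(\nu-\nu P),\qquad\sum|d|\le2\lambda .$$

Put $\varphi(x)=\sum_z|d(z)|/(1+|r(z)-r(x)|)$. Since $r$ is monotone,

$$|\Phi(x)-\Phi(y)|\le\varphi(x)\big(1+|r(x)-r(y)|\big)\qquad(x,y\in U). \tag{12}$$

The values of $r$ lie in $[0,|U|]$, and the sites whose value lies in a given unit interval have mass at most $2$. Hence $\sum\nu\varphi\le C\Lambda\lambda$.

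*Step 3: good paths.* Let $\delta=C_0\Lambda^{3/2}\sqrt{nt}$. Call a path *good* if it is alive at time $t$ and

$$X_t\in H,\qquad\sum_{u<t}\varphi(X_u)\le1,\qquad\max_{s\le t}|N_s|\le\delta .$$

The measure $\nu-\nu P^t$ is nonnegative and has mass at most $t\lambda$. Thus $\mathbb M(X_t\in H)\ge|H|-t\lambda$. By Markov's inequality, Step 2 and Lemma 5, the good paths have mass at least

$$\frac{cV}\Lambda-\frac{C\Lambda tV}T-\frac{CV}{C_0^2\Lambda}.$$

For small $c_2$ and large $C_0$, this is at least $cV/(2\Lambda)$. Since $\nu(U)\le V$, there is a starting point $x$ from which the path is good with probability at least $c/(2\Lambda)$.

Let $X$ and $X'$ be good paths from $x$, and put $\theta_s=1+|r(X_s)-r(X_s')|$. By (10) and (12),

$$\theta_s\le1+2\delta+\sum_{u<s}\varphi(X_u)\theta_u .$$

Gronwall's inequality gives $\theta_t\le e(1+2\delta)$. The values of $r$ on $H$ are at least $1$ apart. The good paths from $x$ therefore end in a set of at most $e(1+2\delta)$ sites. Since $p_t\ge P^t$, the Cauchy–Schwarz inequality gives $\pi_t\ge c/(\Lambda^2\delta)$. ∎

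*Proof of Theorem 2.* Let $E=\lceil\max_k\mathcal E_k\rceil$ and $\Lambda=\lceil\log K\rceil$. We may assume $E\le K$. Folding a nonnegative vector onto the ring cannot decrease its norm, and the terms of $\mathcal E_k$ are nonincreasing. Hence

$$\pi_t\le\frac1K+\frac Et\le\frac{2E}t\qquad(1\le t\le KE). \tag{13}$$

For large integer constants $C_1$ and $C_2$, put $R=C_1\Lambda^7E^2$ and $T_j=(C_2\Lambda^2R)^j$. For large $K$ we have $T_m\le K^{3m}$. Since $n_0=T_0$ and $n_m=\infty$, there is a least $j\in\{1,\dots,m\}$ with $n_j>T_j$.

Apply Lemma 6 with $n=T_{j-1}$, $T=T_j$ and $t=\min\{nR,KE\}$. Its hypotheses hold if $C_2\ge9m^2/c_2$. Comparing its conclusion with (13) gives

$$t/n\le C_3\Lambda^7E^2,$$

where $C_3$ does not depend on $C_1$ or $C_2$. Choose $C_1>C_3$. Then $t<nR$, so $t=KE$, and

$$K\le C_3\Lambda^7E\,T_{m-1}\le C\Lambda^{9m-2}E^{2m-1}.$$

Since $9m-2\le7(2m-1)$, we obtain $E\ge cK^{1/(2m-1)}/\Lambda^7$. The bound on the gap follows from (5). ∎

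## V. Conclusions

For identical Gaussian sensors on $\mathcal G(K,m)$, with equal error levels and fixed $m$ and $q$, Theorems 1 and 2 give

$$\inf_{W\ge0}\ \max_k\Delta_k(W)=K^{\frac{2m}{2m-1}+o(1)},$$

where the infimum runs over nonnegative matrices that satisfy Condition 1. The exponents are $2,\ 4/3,\ 6/5,\dots$ for $m=1,2,3,\dots$. They approach the exponent $1$ of sample dissemination, while symmetric weights have exponent at least $2$ for every fixed $m$. The bounds on $\mathcal E_k$ do not involve the samples, so they also give the optimal exponent of the worst-node quadratic cost of doubly stochastic averaging on these graphs.

The results are asymptotic in $K$, and we do not claim an improvement at the small sizes simulated in [1]. Two questions remain open. The first is whether the factor $\log^7K$ can be removed from Theorem 2. The second concerns signed weights, for which we know only that the best gap lies between $cK\log K$ and $CK^{2m/(2m-1)}$.
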